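# ManyShock: The Cost of Matching Exposure across Interacting Shocks in Finite-State Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A stress test that times $k$ shocks adaptively can be compared with independent scheduling by giving both the same law for the whole schedule. The occupancy linear program for this comparison is exponential in $k$. We determine, nearly tightly for fixed window length, how much of this cost a tolerance removes. The setting is a finite-state system given by tables of total length $N$, with one shock in each of $k$ windows of $w$ slots.

A randomized algorithm running in time $(N/\eta)^{O(\epsilon^{-1}\log(w/\epsilon))}$ constructs a causal tester whose failure probability is at least that of every exactly matched tester, minus $\eta$. Its schedule can be coupled to a reference schedule so that the expected fraction of differing shocks is at most $\epsilon$. For a relative-entropy tolerance of $\epsilon$ per shock, a deterministic linear program of size $N^{O(\epsilon^{-1}\log w)}$ loses no failure probability. Neither result needs a candidate library or a mixing assumption.

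Under the randomized exponential time hypothesis, neither exponent can be lowered to $O(\epsilon^{-(1-c)})$ for any $c>0$, even for $w=2$ and with an extra factor $2^{\mathrm{poly}(1/\epsilon)}$. Under a total-variation tolerance on the whole schedule, separating certain failure from risk essentially no larger than the tolerance is PSPACE-complete.

## 1 Introduction

A warehouse may survive two demand spikes a week apart and run out of stock when they arrive on consecutive days. With several shocks, a tester therefore has two ways to raise the failure rate. It can wait for vulnerable states, or it can correlate the shock times with one another. Only the first is evidence about state-dependent timing, and isolating it requires control of the joint law of all the shock times.

SameShock (Anonymous, 2027) develops such a comparison for one shock. It matches the law of scheduled time and pre-shock activity, computes the exact finite-state optimum by a linear program (LP), and certifies mixtures from a frozen library at a total-variation (TV) tolerance. It leaves interacting shocks open. With $k$ shocks and $w$ possible slots for each, its contract has at least $w^k$ cells, and the natural LP tracks the entire past schedule. We ask whether the most damaging matched tester can still be found, and how the cost depends on the tolerance.

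For explicitly given finite-state systems, the answer depends on whether the tolerance is charged per episode or per shock.

First, a per-shock tolerance makes the problem polynomial for fixed $\epsilon$ and $w$. A system with $S$ states carries at most $\ln S$ nats about the past schedule, so a tester may forget that schedule periodically at a small cost in relative entropy (Theorem 2). If the tolerance instead counts displaced shocks, forgetting alone gives an exponent of order $\epsilon^{-2}$. Representing the tester by low-degree polynomials reduces it to order $\epsilon^{-1}\log(w/\epsilon)$ (Theorem 4). This construction also works from sampled transitions (Corollary 5).

Second, these exponents are nearly optimal. Under the exponential time hypothesis (its randomized form for randomized algorithms), no smaller power of $1/\epsilon$ suffices for either tolerance (Theorem 6).

Third, a per-episode TV tolerance gives no comparable relief. It is PSPACE-complete to decide whether an exactly matched tester causes failure surely, or every tester's risk is at most its TV distance plus a negligible term (Theorem 7).

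The results also apply to finite-horizon Markov decision processes in which the action sequence must follow a prescribed independent, identically distributed law.

## 2 Related Work

**Adversarial evaluation.** Timing attacks (Lin et al., 2017) and adaptive stress testing (Lee et al., 2020) search for harmful disturbances. The exposure contract used here comes from SameShock, the closest earlier work. Relative entropy measures stealth in linear control (Bai et al., 2017) and in illusory attacks, which are learned by dual ascent (Franzmeyer et al., 2024). Santi et al. (2025) study covert actuators against a detector that sees the states. Our constraint concerns the schedule with the states averaged out, and this process need not be Markov.

**Distribution constraints.** One shock gives distribution-constrained stopping (Bayraktar & Miller, 2019; Beiglböck et al., 2018). Many shocks give a controlled form of causal transport (Backhoff et al., 2017), whose standard LP ranges over paths (Eckstein & Pammer, 2024). Bicausal transport between Markov chains reduces to dynamic programming (Moulos, 2020). Ordinary transport from a product law is #P-hard (Taşkesen et al., 2022). A causal distance between randomized computations is PSPACE-complete for succinct descriptions, but polynomial for processes with few states (arXiv:2612.12703; arXiv:2612.12708). Our hard systems have explicit states. They are also fully observed, unlike the PSPACE-hard decision processes of Papadimitriou & Tsitsiklis (1987).

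**Proof techniques.** The upper bounds use occupancy flows (Altman & Shwartz, 1991), the $\ln S$ boundary term familiar from finite-state channels (Gallager, 1968), and the transportation inequality of Marton (1986). Low-degree approximation and the noise operator are standard (Linial et al., 1993; O'Donnell, 2014), as are polynomial decision rules (Bampou & Kuhn, 2011).

The lower bounds use interactive proofs (Lund et al., 1992; Shen, 1992), as do earlier inapproximability results for stochastic problems (Condon et al., 1997). Small-space verifiers that reread their coins appear in Shamir (1992), and streaming evaluation of a low-degree extension in Cormode et al. (2011). Our reduction uses the schedule constraint to supply the verifier's missing memory. It is related in spirit to no-signalling consistency checks (Ito et al., 2009).

## 3 The Intervention Contract

Fix a controller and a shock, and include any finite controller memory in a state set of size $S\ge2$. An episode has $k$ windows of $w\ge2$ slots, so its horizon is $H=kw$. The initial state has law $\mu$. At step $t$, the state moves by a nominal kernel $P_t$, or by a kernel $Q_t$ if a shock is fired.

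A *tester* $h$ fires exactly one shock in window $i$, at a slot $\tau_i\in[w]$. Its decisions may use the states so far, its earlier decisions and private randomness. Let $A_i$ indicate that the state is active just before shock $i$. Terminated episodes stay in an absorbing inactive state and still receive a full schedule. The risk $R_h$ is the probability that the final state belongs to a given failure set.

The reference $h_0$ draws the slots independently from a positive law $q$ on $[w]$, without observing the system. Write $\nu_h$ for the law of $\tau=(\tau_1,\dots,\tau_k)$, $p_h$ for the law of $((\tau_i,A_i))_{i\le k}$, and $p_{h,i}$ for the law of $(\tau_i,A_i)$. A tester is *matched* if $p_h=p_{h_0}$. Our benchmark is

$$R^*=\max\{R_h: p_h=p_{h_0}\}. \tag{1}$$

The maximum exists because the history tree is finite. For $k=1$, this is the exact reference of SameShock.

Matching each window separately is insufficient. Take $w=2$ and uniform $q$, and let failure occur at the horizon when all shocks have used the same slot. A tester that draws one slot and repeats it matches every $p_{h_0,i}$. It raises the risk from $2^{1-k}$ to one without observing any state.

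**Per-shock tolerances.** Define

$$D(h)=\frac1k\,\mathrm{KL}(\nu_h\,\|\,q^k),\qquad \bar d(h)=\min\ \frac1k\sum_{i=1}^k\mathbb P(\tau_i\ne\sigma_i), \tag{2}$$

where the minimum is over couplings of $\tau\sim\nu_h$ and $\sigma\sim q^k$. Thus $\bar d$, Ornstein's distance, is the expected fraction of shocks that must be moved to obtain the reference law.

**Input.** The rational tables for $\mu,P_t,Q_t,q$ and the active and failure sets have total bit length $N$. Without loss of generality, the parameters $\epsilon,\eta,\delta$ are reciprocals of integers at least two. A decision process with $w$ actions is a special case: let the nominal kernel be the identity, and let a shock in slot $a$ apply action $a$.

## 4 Constructing Testers at a Per-Shock Tolerance

Divide the windows into consecutive blocks of length $\ell$, the last possibly shorter. Both constructions keep a record of the current block and erase it at the block's end.

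### 4.1 Forgetting the schedule between blocks

**Proposition 1 (State bottleneck).** *Let $\sigma\in[w]^k$ be random. Suppose each block of $\sigma$ has independent coordinates with law $q$, and is conditionally independent of earlier blocks given the system state at its start. Then*

$$\mathrm{KL}(\mathcal L(\sigma)\,\|\,q^k)\le k\ln S/\ell .$$

Imposing the reference law on each block is a linear constraint on occupancies. The proposition then controls the dependence between blocks automatically.

**Theorem 2 (Relative-entropy tolerance).** *An LP with at most $2HSw^{\ell-1}$ variables yields a tester $h$ whose risk equals the LP value and which satisfies*

$$R_h\ge R^*,\qquad D(h)\le\frac{\ln S}{\ell},\qquad p_{h,i}=p_{h_0,i}\ \text{ for every } i.$$

*Each block of its schedule has exactly the reference law. Taking $\ell=\lceil\epsilon^{-1}\ln S\rceil$ gives $D(h)\le\epsilon$ in deterministic time $N^{O(\epsilon^{-1}\log w)}$.*

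In particular, the LP value is an upper bound on the risk of all matched testers, including those with unrestricted memory. Appendix A.2 gives the proofs.

### 4.2 Compressing the schedule within blocks

Marton's inequality states that $\bar d\le\sqrt{D/2}$ for any law on $[w]^k$. Reaching $\bar d\le\epsilon$ through Theorem 2 therefore takes blocks of length about $\epsilon^{-2}\ln S$. We keep these long blocks and avoid enumerating their schedules.

Let the tester attach a *label* $\sigma_i\in[w]$ to each shock. Labels have no physical effect. Given a matched tester, define its *$\theta$-relabelling* by setting $\sigma_i=\tau_i$ with probability $1-\theta$ and drawing $\sigma_i$ afresh from $q$ otherwise, independently across windows. A function of labels has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ labels.

**Proposition 3 (Low-degree occupancies).** *Under a $\theta$-relabelled matched tester, let $x(u)$ be the probability of taking a given decision at a given slot and state, conditional on the earlier labels $u$ of the current block. For each $d$, the orthogonal projection of $x$ onto functions of degree at most $d$ has error at most $e^{-\theta d}$ in $L^2$ of the reference law.*

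Relabelling spends at most a fraction $\theta$ of the shocks. In return, degree about $\theta^{-1}\log(N/\eta)$ suffices, whatever the block length.

**Theorem 4 (Displacement tolerance).** *A randomized algorithm running in time*

$$(N/\eta)^{O(\epsilon^{-1}\log(w/\epsilon))}\,\mathrm{poly}(1/\delta)$$

*returns a tester $h$, executable within the same bound, such that with probability at least $1-\delta$,*

$$R_h\ge R^*-\eta,\qquad \bar d(h)\le\epsilon,\qquad \mathrm{TV}(p_{h,i},p_{h_0,i})\le\epsilon\ \text{ for every } i.$$

**Executable procedure.** Represent each conditional occupancy by a polynomial of low degree. Maximize risk minus convex penalties for negative mass, flow imbalance, incorrect laws and excess relabelling, using sampled label strings. During an episode, evaluate the polynomials and choose decisions in proportion to their positive parts. Appendices A.3 and A.4 give the parameters and proofs.

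**Corollary 5 (Unknown dynamics).** *Suppose the state, active and failure sets are known, while $\mu$ and each row of each $P_t,Q_t$ are available only through independent samples. Then $\mathrm{poly}(SH/(\epsilon\eta))\log(1/\delta)$ samples suffice to obtain the conclusions of Theorem 4 for the true system, by running its algorithm on the empirical tables.*

## 5 Lower Bounds

All hard instances have $w=2$ and uniform $q$. The shock is one fixed operation on the state, and the system stays active until its last transition.

### 5.1 The dependence on tolerance

The *gap problem* receives a system and a tolerance $\epsilon$, and must distinguish two cases:

- **Vulnerable:** $R^*=1$.
- **Protected:** every tester with $D(h)\le\epsilon$ or $\bar d(h)\le\epsilon$ has $R_h\le1/2$.

The LP value in Theorem 2 solves this problem. So does Theorem 4 with $\eta=1/4$, followed by simulation of the returned tester. A lower bound for the gap problem therefore applies to both tolerances.

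The exponential time hypothesis (ETH) implies that 3-SAT on $n$ variables has no deterministic $2^{o(n)}$-time algorithm. Its randomized form also excludes bounded-error algorithms.

**Theorem 6 (Near-optimality of the exponent).** *Assume ETH and fix $c\in(0,1)$. No deterministic algorithm solves the gap problem in time*

$$2^{2^{\epsilon^{-c/7}}}\cdot N^{O(\epsilon^{-(1-c)})}.$$

*Under randomized ETH, the same holds for bounded-error randomized algorithms.*

### 5.2 Total variation and vanishing tolerances

**Theorem 7 (Whole-schedule matching).** *Fix $c\in(0,1)$. It is PSPACE-complete to distinguish systems with $R^*=1$ from systems in which every tester satisfies both*

$$R_h\le\mathrm{TV}(\nu_h,q^k)+2^{-k^{1-c}} \tag{3}$$

*and*

$$\min\{D(h),\bar d(h)\}\le k^{-c}\ \Longrightarrow\ R_h\le1/2. \tag{4}$$

Thus, unless $\mathrm P=\mathrm{PSPACE}$, no fixed TV tolerance below one admits a polynomial-time counterpart of Theorem 2.

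### 5.3 How the contract enforces memory

In both reductions, the system is the verifier of an interactive proof and the tester is the prover. The verifier's coins are copied into the schedule. The final check depends on those coins, but the system is too small to store them. It also cannot keep a secret checksum, because the tester sees its state.

The system therefore tosses a context coin. In one context, it selects a checksum in advance and computes it itself. In the other, it selects the checksum afterwards and derives its value from the tester's claims. The first context writes the value into the schedule, and the second writes its complement.

If the claims are true, the two contexts cancel and the schedule is exactly uniform. If they are false, the contexts tend to write the same bit. No single run of the system can detect this bias, but it appears in the schedule law. Repetition yields Theorem 7. Many simultaneous checks make the bias in relative entropy nearly proportional to $\ln S$, which yields Theorem 6. Appendix B gives the proofs.

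## 6 Discussion

The positive results compare a tolerant tester with the exactly matched optimum. They do not estimate $R^*$ from both sides. For example, if $w=2$, $q$ is uniform and failure depends only on the parity of the schedule, then $R^*=1/2$, while moving one shock gives risk one. Unlike a TV tolerance, a per-shock tolerance does not bound the part of a risk increase that comes from the schedule law. Theorem 7 shows that the stronger guarantee is computationally hard in general.

The instances in Theorem 6 have $1/\epsilon$ of the order of a power of $\log\log N$. The theorem does not exclude time $F(\epsilon)\,\mathrm{poly}(N)$ for an arbitrarily fast-growing $F$. We also leave open the optimal dependence on $w$. The hard systems are artificial, the algorithms are costly at small tolerances, and continuous states are outside our scope.

## 7 Conclusion

For finite-state systems with a fixed window length, a tolerance of $\epsilon$ per shock allows a tester to compete with every exactly matched tester. The running-time exponent is $1/\epsilon$ up to a logarithmic factor, and under randomized ETH no smaller power suffices. Measuring the tolerance by total variation over the whole schedule makes even a coarse version of the comparison PSPACE-complete.

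## Reproducibility Statement

This paper contains no experiments. Appendices A and B give complete proofs and state the external results they use.

## A Complete Proofs of the Upper Bounds

### A.1 The decision graph

A node $v=(i,a,s,u)$ means that window $i$ has reached slot $a$ without a shock, the state is $s$, and the earlier windows of the current block have labels $u$. An action $\alpha$ is either *wait*, allowed when $a<w$, or *fire with label $\sigma$*.

Waiting applies the nominal kernel and advances the slot. Firing applies the shocked kernel, followed by the nominal kernels to the end of the window. It then appends $\sigma$ to $u$, or empties $u$ at a block boundary. Firing in window $k$ ends the process. Let $K(v'\mid v,\alpha)$ denote these transitions, and regard $\mu$ as a law on initial nodes.

For a real array $z(v,\alpha)$ with positive and negative parts $z^\pm$, define

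$$\mathrm{in}_z(v)=\mu(v)+\sum_{v',\alpha}z(v',\alpha)K(v\mid v',\alpha),$$

$$\mathrm{Res}(z)=\sum_v\Big|\sum_\alpha z(v,\alpha)-\mathrm{in}_z(v)\Big|+\sum_{v,\alpha}z^-(v,\alpha).$$

The *occupancy* of a labelled tester is its probability of visiting $v$ and taking $\alpha$. It has zero residual even if the tester uses the whole history, since the next node's conditional law is always $K(\cdot\mid v,\alpha)$.

We use four linear functions of $z$:

- $R(z)$ sums the firing masses in window $k$, each weighted by its conditional failure probability.
- $M(z)$ is $1/k$ times the total firing mass whose label differs from its slot.
- $\Lambda_j(z)$ is the firing mass in the last window of block $j$, indexed by the block's complete label string.
- $E_i(z)$ is the firing mass in window $i$, indexed by slot and activity.

For an occupancy, these are the risk, the expected fraction of mislabelled shocks, the block label law and the time/activity law.

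Let $h_z$ choose an action at $v$ with probability proportional to $z^+(v,\cdot)$. If this vector is zero, it fires with the current slot as label.

**Lemma 8 (Rounding).** *Let $g(v,\alpha)\ge0$ have sum at most one along every path of the graph. Then*

$$\Big|\sum_{v,\alpha}g(v,\alpha)z(v,\alpha)-\mathbb E_{h_z}\sum g\Big|\le\mathrm{Res}(z).$$

*Proof.* Let $V(v)$ be the expected remaining reward under $h_z$, and put $W(v,\alpha)=g(v,\alpha)+\sum_{v'}K(v'\mid v,\alpha)V(v')$. Both lie in $[0,1]$. Summing the definition of $W$ against $z$ gives

$$\sum gz-\sum\mu V=\sum_v\Big[\sum_\alpha z(v,\alpha)W(v,\alpha)-\mathrm{in}_z(v)V(v)\Big].$$

The definition of $h_z$ gives $\sum_\alpha z^+W=V\sum_\alpha z^+$ at every node. Each bracket therefore equals

$$\Big(\sum_\alpha z-\mathrm{in}_z\Big)V+\sum_\alpha z^-(V-W).$$

Taking absolute values and summing proves the claim. □

### A.2 Proofs of Proposition 1 and Theorem 2

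Let $\sigma^1,\dots,\sigma^J$ be the blocks, so that $J-1\le k/\ell$, and let $Z_j$ be the state at the start of block $j$. Since the block marginals are the reference laws, the chain rule and data processing give

$$\mathrm{KL}(\mathcal L(\sigma)\,\|\,q^k)=\sum_{j=2}^JI(\sigma^j;\sigma^1,\dots,\sigma^{j-1})\le\sum_{j=2}^JI(\sigma^j;Z_j)\le(J-1)\ln S.$$

This proves Proposition 1.

For Theorem 2, allow only labels equal to the firing slot. There are at most $HSw^{\ell-1}$ nodes, each with at most two actions. With $\ell_j$ the length of block $j$, solve

$$\max R(z)\quad\text{subject to}\quad \mathrm{Res}(z)=0,\quad \Lambda_j(z)=q^{\ell_j},\quad E_i(z)=p_{h_0,i}\quad\text{for all } i,j. \tag{5}$$

The first constraint consists of nonnegativity and linear flow equations. The targets $p_{h_0,i}$ are computed by forward propagation.

Every matched tester has a feasible occupancy, so the optimum is at least $R^*$. By Lemma 8, an optimizer $z$ gives a tester $h_z$ with exactly the risk and laws specified in (5). At a block boundary this tester retains only the system state, so Proposition 1 applies. For the stated $\ell$ we have $w^{\ell-1}\le S^{(\ln w)/\epsilon}$, and linear programming takes time polynomial in the program's length. □

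### A.3 Proof of Proposition 3

Choose a rational orthogonal basis $\chi_0=1,\chi_1,\dots,\chi_{w-1}$ of $L^2(q)$ with norms in $[1,2]$. Gram–Schmidt followed by scaling by powers of two supplies one. The products $\chi_\beta(u)=\prod_t\chi_{\beta_t}(u_t)$ form an orthogonal basis for functions of label strings. Write $|\beta|$ for the number of nonzero entries of $\beta$. The products with $|\beta|\le d$ span the functions of degree at most $d$.

Fix $(i,a,s,\alpha)$. Let $\mathcal E$ be the event that the relabelled tester reaches slot $a$ of window $i$ unshocked, in state $s$, and takes action $\alpha$. Let $y$ denote the true slots of the earlier windows in this block, and put $\phi(y)=\mathbb P(\mathcal E\mid y)\in[0,1]$.

The labels $u$ are obtained from $y$ by randomness that does not affect the trajectory. Hence $u$ and $\mathcal E$ are conditionally independent given $y$. Because the tester is matched, the pairs $(y_t,u_t)$ are independent, each with the symmetric law

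$$(1-\theta)q(y_t)\mathbf 1\{y_t=u_t\}+\theta q(y_t)q(u_t).$$

Given $u$, each $y_t$ therefore equals $u_t$ with probability $1-\theta$ and is otherwise drawn from $q$, independently. Expanding $\phi=\sum_\beta\hat\phi_\beta\chi_\beta$ gives

$$x(u)=\mathbb E[\phi(y)\mid u]=\sum_\beta(1-\theta)^{|\beta|}\hat\phi_\beta\chi_\beta(u). \tag{6}$$

By orthogonality, the terms with $|\beta|>d$ have combined norm at most $(1-\theta)^d\|\phi\|_2\le e^{-\theta d}$. □

For later use, every coefficient in (6) lies in $[-1,1]$, because $|\hat\phi_\beta|\le\|\phi\|_2/\|\chi_\beta\|_2$.

### A.4 Proof of Theorem 4

If $\epsilon\le1/k$, use Theorem 2 with $\ell=k$. Its schedule law is exact, and $w^k\le w^{1/\epsilon}$ fits the time bound. Assume henceforth that $\epsilon>1/k$, and set

$$\theta=\frac\epsilon3,\qquad \ell=\Big\lceil\frac{9\ln S}{2\epsilon^2}\Big\rceil,\qquad\lambda=1+\frac{12}\epsilon.$$

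With all labels allowed, define

$$\mathrm{Pen}(z)=\mathrm{Res}(z)+(M(z)-\theta)^++\sum_j\|\Lambda_j(z)-q^{\ell_j}\|_1+\sum_i\|E_i(z)-p_{h_0,i}\|_1,$$

$$\Phi(z)=-R(z)+\lambda\,\mathrm{Pen}(z).$$

In the $\ell_1$ norm of $z$, the residual is 3-Lipschitz. The function $R$ and each of the other three parts of $\mathrm{Pen}$ are 1-Lipschitz. Thus $\Phi$ is convex and $7\lambda$-Lipschitz.

**From a small objective to a tester.** Suppose $\Phi(z)\le1$, and put $h=h_z$. Lemma 8 gives

$$R_h\ge R(z)-\mathrm{Res}(z)\ge-\Phi(z). \tag{7}$$

It also gives $R(z)\le1+\mathrm{Res}(z)$. Hence $\lambda\,\mathrm{Pen}(z)\le2+\mathrm{Pen}(z)$, so $\mathrm{Pen}(z)\le\epsilon/6$.

Apply Lemma 8 to the indicator of any set of time/activity cells in one window. This shows $\mathrm{TV}(p_{h,i},p_{h_0,i})\le\mathrm{Pen}(z)\le\epsilon/6$. In the same way, each block's label law is within $\epsilon/6$ of $q^{\ell_j}$ in TV. Applied to $M$, the lemma bounds the expected fraction of mislabelled shocks by $\theta+\epsilon/6$.

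For the analysis only, pass each label block through a maximal-coupling kernel that gives it law exactly $q^{\ell_j}$, using fresh randomness for each block. A block changes with probability at most $\epsilon/6$. The corrected labels satisfy the hypotheses of Proposition 1. By Marton's inequality, their $\bar d$ distance from $q^k$ is at most $\sqrt{\ln S/(2\ell)}\le\epsilon/3$. The triangle inequality gives

$$\bar d(h)\le\Big(\frac\epsilon3+\frac\epsilon6\Big)+\frac\epsilon6+\frac\epsilon3=\epsilon. \tag{8}$$

**A small parametrization.** There are at most $n_0=HS(w+1)$ tuples $(i,a,s,\alpha)$. Let $d=\lceil\theta^{-1}\ln(14\lambda n_0/\eta)\rceil$, and write $q(u)=\prod_tq(u_t)$. Restrict attention to arrays

$$z((i,a,s,u),\alpha)=q(u)\,x_{i,a,s,\alpha}(u),\qquad x_{i,a,s,\alpha}=\sum_{|\beta|\le d}c_{i,a,s,\alpha,\beta}\,\chi_\beta, \tag{9}$$

with all coefficients in $[-1,1]$.

Let $z^*$ be the occupancy of a $\theta$-relabelled optimal matched tester. It has zero penalty, so $\Phi(z^*)=-R^*$. Truncating (6) gives an array of the form (9). Its $\ell_1$ distance from $z^*$ is at most $n_0e^{-\theta d}$, since the $L^1$ norm is at most the $L^2$ norm. The minimum of $\Phi$ over (9) is consequently at most $\Phi(z^*)+\eta/2$.

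The number $n_c$ of coefficients satisfies

$$n_c\le n_0\sum_{j\le d}\binom\ell jw^j\le n_0(w/\epsilon)^d(1+\epsilon)^\ell.$$

Since $1/\epsilon<k$, we have $d=O(\epsilon^{-1}\log(N/\eta))$. Also $(1+\epsilon)^\ell\le S^{O(1/\epsilon)}$. Therefore

$$4^dn_c\le(N/\eta)^{O(\epsilon^{-1}\log(w/\epsilon))}. \tag{10}$$

**Optimization.** As a function of $c$, the objective is a sum of $\mathrm{poly}(N)$ terms, with weights at most $\lambda$. Each term has the form $\mathbb E_u\,\varphi(\langle a(u),c\rangle+b(u))$, where $\varphi$ is the identity, absolute value or positive part, and $u$ has a reference product law. There are three kinds:

- The terms involving $R$, $M$ or $E_i$, and the flow equations at block starts, use only the constant coefficients. They need no sampling.
- Negativity, flow equations within a window, and block label errors (one term for each last label) have a common factor $q(u)$. They are expectations directly.
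- At the start of a later window in a block, write its label string as $u\sigma$. For each $\sigma$, factoring out $q(u)$ leaves $q(\sigma)\sum_\alpha x_{i,1,s,\alpha}(u\sigma)$ minus the inflow, which is linear in the preceding window's polynomials at $u$.

Each entry of $a(u)$ is a number in $[-1,1]$ multiplied by $\chi_\beta(u)$ or by $q(\sigma)\chi_\beta(u\sigma)$. Its second moment is at most $4^d$. Sampling one string for each term thus gives an unbiased subgradient with second moment at most an integer $G^2=\mathrm{poly}(N)\,4^dn_c$.

Run projected stochastic subgradient descent on $[-1,1]^{n_c}$ from zero, with step size $\gamma$, for $T$ steps. The average $\bar c$ of the iterates satisfies (Nemirovski et al., 2009)

$$\mathbb E\,\Phi(\bar c)-\min_c\Phi(c)\le\frac{n_c}{2\gamma T}+\frac{\gamma G^2}2.$$

Take $\gamma=\eta\delta/(2G^2)$ and $T=\lceil4n_cG^2/(\eta\delta)^2\rceil$. The right side is then at most $\eta\delta/2$. By Markov's inequality, with probability at least $1-\delta$ the resulting array obeys

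$$\Phi(z)\le\Phi(z^*)+\eta. \tag{11}$$

In particular $\Phi(z)\le1$, and the first part of the proof gives all three conclusions.

Projection is coordinatewise clipping, so the iterates are rationals with a common denominator of bit length polynomial in $N$, $d$ and $\log(1/(\eta\delta))$. Equation (10) now bounds the running time. Executing $h_z$ requires only evaluating the polynomials at the current labels. □

### A.5 Proof of Corollary 5

Hoeffding's inequality, with a union bound over rows and subsets of states, shows that $O((S+\log(SH/\delta))/\zeta^2)$ samples per row estimate $\mu$ and every row within TV distance $\zeta$, with probability at least $1-\delta$. On this event, a stepwise coupling shows that any fixed tester's trajectory laws in the two models differ by at most $\zeta'=(H+1)\zeta$.

Form the objective $\widehat\Phi$ from the empirical tables, and keep $z^*$ from the true system. Its empirical residual is at most $2\zeta'$: the initial law contributes at most $2\zeta$, and an action spanning $j$ steps contributes at most $2j\zeta$ per unit mass. Its empirical risk is at least $R^*-\zeta'$, and its time/activity penalty is at most $2k\zeta'$. The other penalties remain zero. Hence

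$$\widehat\Phi(z^*)\le-R^*+\zeta'(1+2\lambda(k+1)).$$

Choose an inverse-polynomial $\zeta$ that makes the last term at most $\eta$ and gives $\zeta'\le\epsilon$. Representation (6) concerns only $z^*$, so (11) holds for $\widehat\Phi$ and gives $\widehat\Phi(z)\le-R^*+2\eta\le1$. This argument covers every $\epsilon$, because $\epsilon>1/k$ was used only to simplify the running time.

Apply (7), (8) and the per-window bound in the empirical model, then transfer them to the true system. The risk is at least $R^*-3\eta$, the distance $\bar d$ is at most $2\epsilon$, and each time/activity error is at most $3\epsilon$. Rescaling $\epsilon,\eta,\delta$ completes the proof. □

## B Complete Proofs of the Lower Bounds

### B.1 Embedding a protocol in a stress test

A *checked protocol* has two stages of $L_1$ and $L_2$ rounds. The type of each round is fixed in advance. In a *message round*, the prover sends one bit. In a *coin round*, a fresh fair bit is shown to both parties. Let $r$ and $\rho$ be the coin strings of the two stages.

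The verifier is a time-dependent, possibly randomized machine with $B\ge1$ bits of state, all visible to the prover. After stage two it either rejects or outputs a bit. A rejection decided earlier is carried as a flag to the end.

The protocol comes with a *checksum* $f(\rho,r)\in\{0,1\}$. We require $|\rho|\le B$. We also require that a deterministic time-dependent machine with $B$ bits of state, given $\rho$ in advance, computes $f(\rho,r)$ in one pass over $r$.

The protocol is *complete* if some prover always makes the verifier output $f(\rho,r)$. It is *$\gamma$-sound* if every prover achieves this with probability at most $1-\gamma$.

**Lemma 9 (Embedding).** *Given a checked protocol and integers $m,T\ge1$, put $L=L_1+m(L_2+1)$. There is a system with $w=2$, uniform $q$, $k=TL$ and $S=2^{O(mB)}$ with the following properties. Its tables can be built in time polynomial in $S$, $k$ and the length of the protocol's tables. If the protocol is complete, then $R^*=1$. If it is $\gamma$-sound, there is a set $\mathcal B$ of schedules such that*

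$$q^k(\mathcal B)\le e^{-Tm\gamma^2/8},\qquad R_h\le\nu_h(\mathcal B)+e^{-T\gamma^2/8}\quad\text{for every } h. \tag{12}$$

*Proof.* **Construction.** Identify the two slots of a window with the bits 0 and 1. The shock sets a flag in the state, from which the nominal dynamics read the chosen bit $\tau_i$. Just before each window, the system places a *display bit* $u$ in its state.

In an *echo window*, the system records a violation unless $\tau_i=u$. In a *message window*, $u$ is a fresh fair bit and the verifier receives $\tau_i\oplus u$. A coin round is implemented by an echo window that displays the coin.

The episode consists of $T$ trials, each using fresh randomness:

1. Draw fair context bits $c_1,\dots,c_m$. For every $j$ with $c_j=0$, draw and store a uniform $\rho_j$, and start a checksum machine for it.
2. Run stage one, feeding its coins $r$ to these machines. Save the verifier's final state.
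3. For $j=1,\dots,m$, use $L_2+1$ windows as follows.
   - If $c_j=1$, run stage two from the saved state with fresh coins $\rho_j$. A rejection is a violation. If the output is $a_j$, finish with an echo window displaying $1\oplus a_j$. After a rejection, display 0.
   - If $c_j=0$, use only echo windows. Display the stored $\rho_j$ in the coin positions, fresh fair bits in the message positions, and finally $f(\rho_j,r)$.

On its last transition, the system fails if and only if no violation has been recorded. It is active until then. Its state contains the contexts, at most $m$ strings and checksum states, two verifier states and a constant number of bits. This gives the claimed size.

**Completeness.** Let the tester echo when required and send the honest prover's messages. It causes failure surely.

Condition on the contexts of one trial. The strings $r,\rho_1,\dots,\rho_m$ are independent and uniform. Each bit in a message position is masked by a fresh display bit that affects nothing else. Thus all schedule bits other than the $m$ final bits are jointly uniform, whatever the contexts. The contexts are therefore independent of these bits.

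The final bit of copy $j$ is $f(\rho_j,r)\oplus c_j$, so the entire schedule of the trial is uniform. Trials are independent and every $A_i$ equals one. Hence the tester is matched.

**Soundness.** From a trial's schedule, read the bits in the positions of $r$ and of each $\rho_j$. Let $Z$ be the fraction of copies whose final bit differs from $f$ evaluated at these bits. Let $\mathcal B$ contain the schedules for which the average of $Z$ over trials is at most $1/2-\gamma/4$. Under $q^k$, the $Tm$ disagreement indicators are independent fair bits. Hoeffding's inequality gives the first bound in (12).

Now fix any tester, and let $Z'$ equal $Z$ if the trial has no violation and zero otherwise. In a trial without a violation, the schedule contains the true coins. Copy $j$ can then disagree only if $c_j=1$ and $a_j=f(\rho_j,r)$.

Condition on everything before the trial's random draws, and on $c_j=1$. The tester, together with the remaining parts of the system, is a randomized prover for stage one and copy $j$, whose coins are fresh. Soundness gives $\mathbb E[Z'\mid\text{past}]\le(1-\gamma)/2$.

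Failure with a schedule outside $\mathcal B$ forces the average of $Z'$ above $(1-\gamma)/2+\gamma/4$. Since $Z'\in[0,1]$, the Azuma–Hoeffding inequality bounds this probability by $e^{-2T(\gamma/4)^2}$. □

Two consequences will be used. Data processing gives $\mathrm{KL}(\nu_h\|q^k)\ge\nu_h(\mathcal B)\ln(1/q^k(\mathcal B))-\ln2$. In the sound case with $T\ge64/\gamma^2$, it follows that

$$D(h)\le\frac{m\gamma^2}{32L}\quad\Longrightarrow\quad R_h\le\frac14+\frac{\ln2}8+e^{-8}<\frac12. \tag{13}$$

Next, let $\psi(x)=-x\ln x-(1-x)\ln(1-x)$. Under an optimal coupling in (2), Shannon entropy satisfies

$$k\ln2=\mathrm{Ent}(\sigma)\le\mathrm{Ent}(\tau)+\sum_i\mathrm{Ent}(\tau_i\oplus\sigma_i).$$

Concavity of $\psi$ therefore gives

$$D(h)\le\psi(\bar d(h))\le2\sqrt{\bar d(h)}. \tag{14}$$

### B.2 Formulas and sum-check

Call a CNF formula *sparse* if each clause has at most three literals and each variable occurs at most three times. Any 3-CNF can be made sparse by giving each occurrence a fresh variable and joining the copies and the original in a cycle of implications.

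By the sparsification lemma (Impagliazzo et al., 2001), ETH excludes $2^{o(n)}$-time algorithms for sparse satisfiability, and likewise in the randomized case. Quantified sparse formulas are PSPACE-complete, because the copies can be quantified existentially in the innermost block.

Over a prime field $\mathbb F_p$, represent a literal by $x_i$ or $1-x_i$. Represent clause $j$ by $C_j=1-\prod(1-\text{literal})$, and the formula by $P=\prod_jC_j$. This polynomial has degree at most three in each variable and equals the formula on Boolean inputs.

We recall *sum-check* (Lund et al., 1992). Let $F$ have $n$ variables and degree at most $\Delta$ in each. Fix $2^b\le p$ and a claimed value $v$ for $\sum_{x\in\{0,1\}^n}F(x)$. In round $i$, the prover sends a univariate polynomial $g$ of degree at most $\Delta$. The verifier checks $g(0)+g(1)=v$, draws $r_i$ uniformly from $\{0,\dots,2^b-1\}$, and replaces $v$ by $g(r_i)$.

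If the claim is true, sending the true partial sums passes every check and ends with $v=F(r)$. If it is false, the probability of passing every check and ending with $v=F(r)$ is at most $n\Delta/2^b$. Indeed, while the claim is false, a passing $g$ differs from the true partial sum and agrees with it at no more than $\Delta$ points.

### B.3 Proof of Theorem 6

**Lemma 10 (A short protocol).** *Take a sparse formula with $n$ variables, where $n$ is sufficiently large. Let $b=\lceil\log_2(24n)\rceil$, and let $p>2^b$ be a prime with $p=n^{O(1)}$. There is a checked protocol, constructible in time $2^{O(\log^2n)}$, with*

$$L_1=O(n\log n),\qquad L_2=O(\log^3n),\qquad B=O(\log^2n).$$

*It is complete if $p$ divides the number of satisfying assignments, and $3/8$-sound otherwise.*

*Proof.* Pad the clause list with constant polynomials 1 until it has $M=2^{n_1}\le6n$ entries. Fix a generator $g_0$ of $\mathbb F_p^\times$. Define $\omega(g_0^j)=j$ for $0\le j<p-1$, and $\omega(0)=Mp$. The integer

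$$W(r)=\sum_j\omega(C_j(r))\in[0,M^2p]$$

determines $P(r)$: it decodes to $g_0^{W(r)}$ if it is below $Mp$, and to zero otherwise.

**Stage one.** Run sum-check on $P$ with claimed sum zero, ending with a claim $v$ for $P(r)$. The prover then sends an integer $W\in[0,M^2p]$. The verifier checks that $W$ decodes to $v$, and stores $W$. This uses $O(n\log n)$ rounds and $O(\log n)$ bits of state. If the initial claim is false, the probability of passing these checks with $W=W(r)$ is at most $3n/2^b\le1/8$.

**Stage two.** Choose a prime $p'$ with $M^2p<p'\le2M^2p$. Index the clauses by $j\in\{0,1\}^{n_1}$. Let $\beta_r(j)\in\{0,1\}^{n_2}$, where $n_2=3b+O(1)$, record the clause's length, signs and padding status, followed by the binary digits of $r_i$ for each of its variables. Unused positions are zero.

There is a fixed function $\phi$ with $\omega(C_j(r))=\phi(\beta_r(j))$. Set it to zero on invalid descriptions, and let $\tilde\phi$ be its multilinear extension over $\mathbb F_{p'}$. Define

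$$\tilde\beta_r(y)=\sum_j\beta_r(j)\prod_{t=1}^{n_1}\big(j_ty_t+(1-j_t)(1-y_t)\big),\qquad\Gamma_r(y)=\tilde\phi(\tilde\beta_r(y)).$$

The polynomial $\Gamma_r$ has degree at most $n_2$ in each variable. Its sum over $\{0,1\}^{n_1}$ is $W(r)$ modulo $p'$.

Run sum-check on $\Gamma_r$ with claimed sum $W$, ending at a point $y$ with a claim $v'$. The verifier needs no knowledge of $r$ to run these rounds. It then draws $\lceil\log_2p'\rceil$ coins $\xi$ and outputs $\langle\xi,\mathrm{bin}(v')\rangle$ modulo two. Set

$$\rho=(y,\xi),\qquad f(\rho,r)=\langle\xi,\mathrm{bin}(\Gamma_r(y))\rangle\bmod2.$$

There are $O(\log n)$ polynomial messages, each of $O(\log^2n)$ bits, and the verifier stores one at a time. The string $\rho$ has $O(\log^2n)$ bits.

For fixed $y$, every coordinate of $\tilde\beta_r(y)$ is an affine function of the bits of $r$. A machine given $\rho$ therefore computes $f$ in one pass with $n_2$ field accumulators, using $O(\log^2n)$ bits. Each transition is computable in polynomial time, which gives the construction bound.

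**Correctness.** Completeness follows from completeness of sum-check. For soundness, $W\ne W(r)$ implies that they also differ modulo $p'$. The second sum-check has error at most $n_1n_2/2^b\le1/8$ for large $n$. The probability of passing all checks with $v'=\Gamma_r(y)$ is thus at most $1/4$. If $v'\ne\Gamma_r(y)$, the output equals $f$ with probability $1/2$. The total success probability is at most $5/8$. □

Now fix $c$ and put

$$K=\lceil5/c\rceil\ge6,\qquad\kappa=\lceil\log_2n\rceil,\qquad\epsilon=\kappa^{-K},\qquad m=\lceil n\kappa^{2-K}\rceil.$$

Apply Lemma 9 to the protocol of Lemma 10, with $\gamma=3/8$ and $T=\lceil64/\gamma^2\rceil$. Then $L=O(n\kappa)$ and $\log N=O(n\kappa^{4-K})$. The system is built in time $2^{o(n)}$.

The threshold in (13) is $\Omega(\kappa^{1-K})$, whereas $\max\{\epsilon,\psi(\epsilon)\}=O(\kappa^{-K}\log\kappa)$. By (13) and (14), for large $n$ the system is protected whenever $p$ does not divide the number of satisfying assignments. Otherwise it is vulnerable.

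Suppose the algorithm in Theorem 6 exists. Since $5\le cK<6$, the logarithm of its running time on this system is at most

$$2^{\kappa^{6/7}}+O(\kappa^{K-5}\cdot n\kappa^{4-K})=o(n).$$

Run it for the first $n$ primes above $2^b$, all of which are $n^{O(1)}$. Their product exceeds $2^n$, so the formula is unsatisfiable exactly when every resulting system is vulnerable. This decides sparse satisfiability in time $2^{o(n)}$, contradicting ETH. For a randomized algorithm, take a majority of $O(\log n)$ runs for each prime. □

### B.4 Proof of Theorem 7

**A protocol with logarithmic memory.** Take a quantified sparse formula on $n$ variables with polynomial $P$. Following Shen (1992), write $F_0,F_1$ for the restrictions of $F$ to $x_i=0,1$, and define

$$\forall_iF=F_0F_1,\qquad\exists_iF=1-(1-F_0)(1-F_1),\qquad\mathsf L_iF=(1-x_i)F_0+x_iF_1.$$

If $\mathsf Q_i$ is the $i$th quantifier, the truth value of the formula is

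$$\mathsf Q_1\mathsf L_1\ \mathsf Q_2\mathsf L_1\mathsf L_2\ \cdots\ \mathsf Q_n\mathsf L_1\cdots\mathsf L_n\,P.$$

There are $J=O(n^2)$ operators. Every suffix of this expression has degree at most three in each variable. Choose $2^b\ge6J$ and a prime $p>2^b$, both polynomial in $n$.

The verifier starts with the claim $v=1$ and removes operators from the left. For an operator on $x_i$, the prover sends a polynomial $g$ of degree at most three. It is meant to be the remaining expression, with the other variables at their current values. The verifier checks that applying the operator to $g$ gives $v$, using the current value of $x_i$ in the case of $\mathsf L_i$. It then draws a new $b$-bit value for $x_i$ and replaces $v$ by $g(x_i)$.

Finally, it evaluates $P$ clause by clause and compares the result with $v$. True formulas can always pass. By the root-counting argument of Appendix B.2, false formulas pass with probability at most $3J/2^b\le1/2$.

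Apart from the variables' values, this verifier stores $O(\log n)$ bits. Those values are earlier coins at positions fixed in advance. Replace each lookup of a coin by a message round in which the prover *quotes* it. Let $U=n^{O(1)}$ be the number of quotes. The verifier retains one quoted bit and its position: after quote $j$, it overwrites the retained pair with probability $1/j$. This is stage one.

In stage two, the verifier draws a position $\rho$ using $\lceil\log_2|r|\rceil$ coins, and the prover sends a bit $a$. The verifier rejects if a stage-one check failed, or if $\rho$ is the retained position and $a$ differs from the retained bit. Otherwise it outputs $a$. The checksum is $f(\rho,r)=r_\rho$, taken to be zero for positions out of range. Thus $B=O(\log n)$, and the protocol is complete for true formulas.

For a false formula, the probability that all quotes are true and all checks pass is at most $1/2$. Conditional on the history through any given quote, that quote is the one finally retained with probability $1/U$. Applying this to the first false quote shows that, with probability at least $1/(2U)$, a check fails or the retained bit is false.

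Stage two selects the retained position with probability at least $1/(2|r|)$. When both events occur, the verifier cannot output $f$. The protocol is therefore $\gamma$-sound with $\gamma=1/(4U|r|)$.

**Hardness.** Apply Lemma 9 with $m=1$. Choose a polynomially bounded $T$ so large that $k=TL$ satisfies $k^{c/2}\ge64L/\gamma^2$. The system has polynomial size, and true formulas give $R^*=1$. For false formulas, (12) gives

$$R_h\le\mathrm{TV}(\nu_h,q^k)+2e^{-8k^{1-c/2}},$$

which implies (3). If $\min\{D(h),\bar d(h)\}\le k^{-c}$, then (14) gives $D(h)\le2k^{-c/2}\le\gamma^2/(32L)$. Since $T\ge64/\gamma^2$, (13) implies (4).

**Membership.** Suppose $R^*=1$. Theorem 2 with $\ell=k$ gives a tester with risk one and schedule law $q^k$, whose decisions depend only on the slot, state and past schedule. Round its firing probabilities to multiples of $1/(8H)$. This changes its trajectory law by at most $1/8$ in TV, so the rounded tester has $R_h-\mathrm{TV}(\nu_h,q^k)\ge3/4$. Under (3), no tester achieves more than $1/2$.

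A nondeterministic machine can test whether such a rounded tester exists. It traverses the tree of schedules depth first. At each prefix, it guesses the firing probabilities for every slot and state of the next window. It keeps these guesses and the unnormalized state law on its stack.

At the leaves, it accumulates $R_h$ and $\mathrm{TV}(\nu_h,q^k)$ exactly. All terms have a common denominator of polynomial bit length, and the stack has depth $k$. The machine therefore uses polynomial space. Nondeterministic polynomial space equals PSPACE (Savitch, 1970), which completes the proof. □
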